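# Stability of Per-Server Dominant-Share Fairness (PS-DSF) Is Undecidable for Two Heterogeneous Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-Server Dominant-Share Fairness (PS-DSF) extends Dominant Resource Fairness (DRF) to heterogeneous servers. We ask whether one can tell if a PS-DSF cluster will keep up with its workload when servers are divisible, jobs arrive by Poisson processes, and job sizes are exponential. With one server, a load below capacity suffices. We prove that with two servers the question is undecidable. Here the numbers of job classes and resource types are part of the input, and a job need not demand every resource. The result holds with equal weights, no placement constraints and a load below capacity, whichever PS-DSF allocation is selected. We also show that with $M$ resource types and any number of servers, a load below $1/M$ of capacity guarantees stability, and no larger fraction does.

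## I. Introduction

The users of a computing cluster come and go. An allocation mechanism determines how quickly jobs finish, and hence which jobs it must serve next. Fairness at each instant is therefore only part of what an operator needs. The cluster should also be *stable*, so that unfinished jobs do not accumulate indefinitely.

For a single resource pool under DRF [1], this is easy to check: the standard Markovian model is stable whenever no resource is fully loaded [4]. Khamse-Ashari et al. [2] proposed PS-DSF for heterogeneous servers. Each server applies max-min fairness to its own measure of the service that users receive from the whole cluster. The sharing properties of PS-DSF are studied in [2], [3], where it is also noted that the mechanism can fail to be Pareto optimal. To our knowledge, it has not been asked which arrival rates it can sustain.

Stability is known to be undecidable in some other models. Gamarnik [6] proved this for generalized priority policies. Gamarnik and Katz [7] proved it for deterministic priority networks with routing and some finite buffers. Recent results cover homogeneous polynomial vector fields [9] and signed Hawkes processes [8]. The latter, like our result, requires control of Poisson noise over an infinite horizon. In these works the policy, vector field or interaction matrix is part of the input. In our setting the mechanism is fixed, all jobs have equal weight, and every job leaves after one service. Only demands, capacities and arrival rates can be chosen.

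**Our Contributions:** We show that stability under PS-DSF is undecidable with two servers, the smallest number for which PS-DSF differs from DRF. We also show that $1/M$ is the exact fraction of capacity that PS-DSF guarantees over all clusters with $M$ resource types.

The intuition is that a large server equalizes the service received by a group of jobs. This fixes their order of priority at a small server, which then evaluates a circuit on the queue lengths. The output feeds back through the large server and drives a computation. While the computation runs, the queues grow fast enough to make random errors summable. If it halts, they drain.

We use several earlier ideas. The recursion that handles arbitrary initial states is Hooper's [10], and Blondel et al. [11] applied his theorem to stability problems. Stacks are encoded by real numbers as in [12]. Our conversion between ratios and delays resembles temporal coding in spiking networks [13]. The recurrence proofs use fluid limits [14], [15] and the quadratic Lyapunov function of [5].

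Section II describes the model, and Section III states the results. Section IV constructs the cluster, and Section V concludes. The proofs are in the appendix.

## II. Background and Model

There are $K$ servers and $M$ resource types. Server $i$ has capacity $c_{i,r}>0$ of resource $r$. A task of class $n$ has a nonzero demand vector $\mathbf d_n=[d_{n,r}]\ge0$, so server $i$ alone can run

$$\gamma_{n,i}=\min_{r:\,d_{n,r}>0}c_{i,r}/d_{n,r}$$

such tasks. Every job is a user of weight one and may use every server.

Let $Q_n$ be the number of jobs of class $n$. Let $x_{n,i}\ge 0$ be the real-valued number of tasks that they run at server $i$, and put $x_n=\sum_i x_{n,i}$. Empty classes receive nothing. Feasibility means the resource division constraint of [2]:

$$\sum_n x_{n,i}d_{n,r}\le c_{i,r}\qquad\forall i,r.$$

### A. Per-Server Dominant-Share Fairness

The virtual dominant share (VDS) of a class-$n$ job at server $i$ is its total number of tasks divided by $\gamma_{n,i}$. By [2, Theorem 1], a feasible allocation satisfies PS-DSF exactly when every job has a *bottleneck* at every server. This is a saturated resource that the job demands and that no job of larger VDS uses there. Such allocations exist [3, Section 3].

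It follows that every job receives service and that jobs of one class receive equal totals. For a nonempty class put $\kappa_n=Q_n/x_n$. We call $\kappa_n\gamma_{n,i}$, the reciprocal of the VDS, its *priority* at server $i$. Apart from feasibility, we use only the following property.

**(B)** At every server, every nonempty class demands a saturated resource that is used there only by classes of equal or higher priority.

### B. Job Arrivals and Stability

Jobs of class $n$ arrive by independent Poisson processes of rates $\lambda_n>0$. Each job brings an independent exponential amount of work with mean one, and each of its tasks works at unit speed. A *PS-DSF rule* selects a PS-DSF allocation for every state $Q$. Then $Q(t)$ is an irreducible Markov chain in which $Q_n$ increases at rate $\lambda_n$ and decreases at rate $x_n(Q)$.

**Definition 1.** The cluster is *stable* if this chain is positive recurrent. Its *load* $\rho$ is the least number for which $\lambda/\rho$ is the vector of class totals of some feasible allocation.

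If $\rho<1$, a fixed partition of the resources among the classes would stabilize the cluster.

We write $\|Q\|=\sum_nQ_n$, use $|\cdot|$ for the maximum norm, and put $[s]=\min\{1,\max\{0,s\}\}$. A *PL map* is continuous and piecewise affine, with finitely many rational pieces.

## III. Stability of PS-DSF

### A. An Example

Take $M\ge2$ classes, $M$ servers and a small $\omega>0$. Let $d_{n,n}=1$ and $d_{n,r}=\omega$ for $r\ne n$. Let $c_{i,i}=1+\omega$ and $c_{i,r}=1$ for $r\ne i$. The classes barely compete, so each could run almost $M$ tasks at once.

However, $\gamma_{n,n}=1+\omega$, while $\gamma_{n,i}=1$ for $i\ne n$. Suppose that all classes are nonempty, and let $m$ minimize $\kappa_m$. At each server $i\ne m$, class $i$ has higher priority than class $m$. All demands are positive, so (B) gives $x_{m,i}=0$. Hence $x_m\le1+\omega$, and

$$x_n\le \frac{Q_n}{\kappa_m}\le(1+\omega)\frac{Q_n}{\min_lQ_l}\qquad\forall n.\tag{1}$$

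The shortest queue thus receives about one server's worth of service, however long it becomes.

### B. The Stability Properties of the PS-DSF Allocation Mechanism

This example is the worst case.

**Theorem 1.** *If $\rho<1/M$, the cluster is stable under every PS-DSF rule. For every $M\ge2$ and $\rho_0>1/M$, some cluster with $M$ resource types, $M$ servers and load below $\rho_0$ is transient under every PS-DSF rule.*

Our main result concerns loads between this guarantee and capacity. Recall that it is undecidable whether a two-counter machine halts when started with empty counters [16].

**Theorem 2.** *From a two-counter machine $\mathcal T$ one can compute a cluster with two servers, rational data and load $\rho<1$ such that:*

1. *if $\mathcal T$ halts, the cluster is stable under every PS-DSF rule;*
2. *if $\mathcal T$ does not halt, the cluster is transient under every PS-DSF rule.*

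*The numbers of classes and resource types depend on $\mathcal T$, and some demands are zero. In particular, stability of two-server PS-DSF clusters is undecidable.*

## IV. Construction of the Cluster

We pass from $\mathcal T$ to a map, from the map to a differential equation, and from the equation to a cluster.

### A. A Map with an Alarm

The first coordinate of the following map is an alarm, which is off at $1/2$ and on at $1$.

**Lemma 1.** *From $\mathcal T$ one can compute a PL map $f:\mathbb R^J\to[1/2,1]^J$ with these properties.*

*(a) If $\xi_1\ge3/4$, then $f_1(\xi)=1$.*

*(b) If $\mathcal T$ halts, every orbit in $[1/2,1]^J$ contains a point with $\xi_1=1$.*

*(c) If $\mathcal T$ does not halt, there is $\xi^*\in[1/2,1]^J$ with $\xi_1^*=1/2$ such that the following holds. For every $c>0$ there is $\nu>0$ for which every finite sequence satisfying*

$$|\xi^0-\xi^*|\le\nu,\qquad|\xi^{n+1}-f(\xi^n)|\le\nu e^{-cn}$$

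*has $f_1(\xi^n)=1/2$ at all its terms.*

### B. A Ring That Iterates the Map

The *cells* are the pairs $a=(\ell,j)$ in $\mathcal A=\mathbb Z_3\times\{0,\dots,J\}$. Those with a common $\ell$ form a *layer*. Cell $a$ has a state $z_a\le D$ and a reading $h_a\in[0,1]$. The constant $D\ge1000$ is fixed later. Each cell will be a job class, and $z_a=D$ will mean that its queue is empty. We call $y_\ell=z_{\ell,0}$ the *clock* of layer $\ell$.

For a vector $(h_0,\dots,h_J)$ of readings of one layer, put

$$F_0=h_0,\qquad F_j=h_0\,f_j(h_1/h_0,\dots,h_J/h_0),$$

with $F_j=0$ when $h_0=0$. These functions are PL, and $h_0/2\le F_j\le h_0$. With $\delta=2^{-10}$, define

$$W_{\ell,j}(h)=10\min\Big\{\Big[2-\frac{8h_{\ell+1,0}}\delta\Big],\Big[\frac{F_j(h_{\ell-1})}\delta-1\Big]\Big\}.$$

**Lemma 2.** *For every $z\in\mathbb R^{\mathcal A}$, the equations $h_a=[z_a+W_a(h)]$ have a unique solution $h(z)$, and $h(\cdot)$ is PL.*

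For $0\le\epsilon\le1/(10D)$, the *ring equation* is

$$z'=V(z)-\epsilon z,\qquad V_a(z)=-\min\{z_a,\,1-W_a(h(z))\},\tag{2}$$

with each coordinate reflected at the upper boundary $D$. Its right side is Lipschitz, and $Z=[-1,D]^{\mathcal A}$ is invariant.

**Definition 2.** A state $z\in Z$ is *ready* if, for some $\ell$ and all $j$,

$$|y_{\ell-1}|\le\frac\delta8,\qquad\frac14\le y_\ell\le\frac34,\qquad\frac14\le\frac{z_{\ell,j}}{y_\ell}\le\frac54,\qquad z_{\ell+1,j}\ge D-1.$$

It then *stores* $\xi=(z_{\ell,j}/y_\ell)_{j=1}^J$. It is *firmly ready* if every point of $(-\infty,D]^{\mathcal A}$ within $\delta/16$ of it is ready.

To detect an alarm or a failure of the clocks, define $G=\max_\ell G_\ell$, where

$$G_\ell(h)=\min\Big\{\tfrac34-h_{\ell-1,0},\ \tfrac34-h_{\ell,0},\ \max\big(\tfrac34-h_{\ell+1,0},\ h_{\ell,1}-\tfrac78h_{\ell,0}\big)\Big\}.$$

Along a solution, $G$ means $G(h(z))$.

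**Lemma 3.** *From a ready state storing $\xi$, the solution of (2) reaches a firmly ready state storing exactly $f(\xi)$. This takes a time between $D/2$ and $2D$, called a stage. Moreover:*

*(a) if $\xi_1\le0.8$ and $f_1(\xi)\le0.8$, then $G\le-e^{-3D}$ throughout the stage;*

*(b) if $\xi_1\ge0.95$, then $\int[G]\ge1/200$ over the stage.*

**Lemma 4.** *Let $\epsilon=0$. Within time $D^2$, every solution starting in $Z$ either reaches a firmly ready state or accumulates $\int[G]\ge1/4$.*

### C. The Two Servers

We describe each server by linear constraints with nonnegative rational coefficients. Each constraint is a separate resource type, whose coefficients are the demands. Every class occurs in a constraint of each server. We can therefore give each resource so much capacity at the other server that it neither saturates nor affects $\gamma$ there.

Put $\eta=1/100$. The classes are the cells and $N$ *pool classes*.

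**Server 2.** Pool class $k$ has a *size* $\gamma_k\le\eta$, an *output* $o_k=x_{k,2}/\gamma_k$, and the constraint $o_k\le1$. Pool classes are of two kinds.

- Each cell $a$ has a *sensor* $k$ of size $\eta$, with the constraint $x_{a,2}/\eta+o_k\le1$.
- A *gate* $k$ has at most two constraints of the form $b_0o_k+\sum_lb_lo_l\le1$. Here $0<b_0\le1$, $b_l>0$ and $\sum_lb_l\le1$. Its *inputs* $l$ are pool classes of strictly larger size.

Thus $\gamma_{k,2}=\gamma_k$ and $\gamma_{a,2}=\eta$. A sensor or gate *operates correctly* if its output is the largest value in $[0,1]$ allowed by its own constraints.

**Lemma 5.** *Every PL function from a unit cube to $[0,1]$ is computed by an effectively constructible acyclic circuit of correctly operating gates.*

We attach two gates in series to the sensor of each cell $a$, to compute

$$\hat h_a=1-[x_{a,2}/\alpha].$$

The first has $b_0=\alpha/\eta$, and the second takes a complement. The constant $\alpha$ affects no other part of the circuit. Further gates compute $1-[G(\hat h)]$ and each $W_a(\hat h)/10$. The gate that outputs $W_a(\hat h)/10$ is the *messenger* $m(a)$. We choose sizes that decrease along the circuit, with a common size $\sigma$ for the messengers.

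Let $Y$ be the total size of the pool classes defined so far. For each such class $k$, add two *balancing gates* of size $\gamma_k/2$ that output $1-o_k$. Finally, add one *bonus gate* that outputs $[G(\hat h)]$ by complementing $1-[G(\hat h)]$. This fixes $N$. The bonus gate has size $N\theta$, for a small rational $\theta>0$ chosen in the appendix. Under correct operation, the pool receives a total of $Y+N\theta[G(\hat h)]$ from server 2.

**Server 1.** Put $C=N-Y\ge(1-\eta)N$. The constraints are

$$\sum_{k\text{ in the pool}}x_{k,1}\le C,\qquad\frac{x_{m(a),1}}C+\frac{4x_{a,1}}\eta\le1\quad(a\in\mathcal A).\tag{3}$$

Thus $\gamma_{k,1}=C$ and $\gamma_{a,1}=\eta/4$.

**Constants and arrival rates.** Set

$$\alpha=\frac{\eta\sigma}{40C},\qquad D=1+\frac{10(C-1)}\sigma,\qquad\epsilon=\frac\theta{800D^2},$$

$$\lambda_k=1+\epsilon,\qquad\lambda_a=(1+\epsilon)\alpha D.$$

Then $D\ge1000$ and $\alpha D<\eta/4$. From now on, constants in $O(\cdot)$ are computable from $\mathcal T$ and independent of $\theta$.

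With $k$ ranging over the pool and $a$ over the cells, write

$$p=\frac1N\sum_kQ_k,\qquad\bar x=\frac1N\sum_kx_k,\qquad u=\max_aQ_a.$$

For $p>0$, also write

$$v_k=\frac{Q_k}p,\qquad\mu=\max_k|v_k-1|,\qquad z_a=D-\frac{Q_a}{\alpha p}.$$

Feasibility gives $\bar x\le1+\eta$. A state is *balanced* if $p>0$, $u\le\eta p/2$ and all $v_k\ge1/2$.

**Lemma 6.** *Every PS-DSF allocation has the following properties.*

*(a) If $u>\eta p/3$, each cell with $Q_a\ge0.99u$ has $x_a\ge0.3\eta$.*

*(b) If $p>0$ and $u\le p$, then $x_k\le v_k\bar x+\eta$ for each pool class.*

*(c) In a balanced state, the output $g$ of the bonus gate satisfies*

$$x_k=v_k(1+\theta g),\qquad g=[G(h(z+e))]$$

*for some $e$ with $|e|=O(\mu+\theta g)$. Every nonempty cell has*

$$x_a=\alpha\big(D+V_a(z)\big)+O(\mu+\theta g).$$

Substitute (c) into $\dot Q=\lambda-x$, and let a prime denote differentiation in the time $d\tau=dt/p$. Apart from reflection at empty cells, we obtain

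$$(\log p)'=\epsilon-\theta g,\qquad v_k'=(1+\epsilon)(1-v_k),\qquad z'=V(z)-\epsilon z+O(\mu+\theta g).\tag{4}$$

So the pool equalizes and the cells follow the ring equation. The cluster grows while $g=0$ and drains if the bonus gate is active often enough.

## V. Conclusion

We studied which workloads PS-DSF can sustain on divisible servers. A fraction $1/M$ of capacity is guaranteed, and this is tight. No algorithm determines the full stability region, even with two servers and equal weights. Our construction uses unboundedly many resource types, zero demands and loads close to one. We leave open whether stability is decidable for fixed $M$ or for strictly positive demands.

## References

[1] A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S. Shenker, and I. Stoica, "Dominant resource fairness: Fair allocation of multiple resource types," *Proc. NSDI*, 2011.

[2] J. Khamse-Ashari, I. Lambadaris, G. Kesidis, B. Urgaonkar, and Y. Zhao, "Per-server dominant-share fairness (PS-DSF): A multi-resource fair allocation mechanism for heterogeneous servers," arXiv:1611.00404.

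[3] ——, "An efficient and fair multi-resource allocation mechanism for heterogeneous servers," arXiv:1712.10114.

[4] T. Bonald and J. Roberts, "Multi-resource fairness: Objectives, algorithms and performance," arXiv:1410.0782.

[5] T. Bonald and L. Massoulié, "Impact of fairness on Internet performance," *Proc. ACM SIGMETRICS*, 2001.

[6] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, vol. 27, 2002.

[7] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Ann. Appl. Probab.*, vol. 19, 2009.

[8] B. Baeumer and C. Kresin, "Undecidability of stationarity for signed ReLU Hawkes processes," arXiv:2612.04766.

[9] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434.

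[10] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, vol. 31, 1966.

[11] V. Blondel, O. Bournez, P. Koiran, and J. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[12] H. Siegelmann and E. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[13] H. Mostafa, "Supervised learning based on temporal coding in spiking neural networks," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, 2018.

[14] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Ann. Appl. Probab.*, vol. 5, 1995.

[15] A. Stolyar, "On the stability of multiclass queueing networks: A relaxed sufficient condition via limiting fluid processes," *Markov Process. Related Fields*, vol. 1, 1995.

[16] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

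[17] S. Ovchinnikov, "Max-min representation of piecewise linear functions," *Beiträge Algebra Geom.*, vol. 43, 2002.

## Appendix

### Proof of Theorem 1

Let $Q\ne0$, and let $\pi_i$ be the highest priority at server $i$. By (B), classes of priority $\pi_i$ fill some resource $r$ there. Since $d_{n,r}/c_{i,r}\le1/\gamma_{n,i}$, we get $\sum_n\kappa_nx_{n,i}\ge\pi_i$. Summing over servers gives $\|Q\|\ge\sum_i\pi_i$.

Split $\lambda_n=\sum_i\lambda_{n,i}$ so as to attain the load $\rho$. Then

$$\sum_n\frac{\lambda_{n,i}}{\gamma_{n,i}}\le\sum_r\sum_n\frac{\lambda_{n,i}d_{n,r}}{c_{i,r}}\le M\rho.$$

Summing over nonempty classes, we obtain $\sum_nQ_n\lambda_n/x_n\le M\rho\sum_i\pi_i\le M\rho\|Q\|$. By Cauchy–Schwarz, $\sum_nQ_nx_n/\lambda_n\ge\|Q\|/(M\rho)$. The drift of $\sum_nQ_n^2/(2\lambda_n)$ is therefore at most $(1-1/(M\rho))\|Q\|$ plus a constant. Foster's criterion proves the first claim.

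For the second, take the example of Section III-A with $\lambda_n=(1+\omega)^3$. Splitting each class evenly gives $\rho\le(1+\omega)^3(1+M\omega)/M$, which is below $\rho_0$ for small $\omega$. Fix $1<b<1+\omega$. The drift of $H=\sum_nb^{-Q_n}$ is

$$(b-1)\sum_nb^{-Q_n}(x_n-\lambda_n/b).$$

Put $q=\min_nQ_n$. By (1), the terms with $Q_n\le(1+\omega)q$ sum to at most a negative constant times $b^{-q}$. The others sum to at most a constant times $b^{-(1+\omega)q}$. So $H$ is a supermartingale while $q$ exceeds some $q_0$. Starting with $H<b^{-q_0}$, optional stopping shows that with positive probability $q$ never reaches $q_0$. ∎

### Proof of Lemma 1

**A stack machine.** We use a machine whose stacks hold infinite words. In one step it reads its control state and top symbols. It then stops, or changes state and pushes or pops at most one symbol per stack.

Two stacks $S_0,S_1$ hold tokens. A special symbol $\star$ counts as infinitely many tokens and stays in place when a token is taken from it. Other stacks hold the counters of $\mathcal T$ in unary, and a log of return addresses, saved states and simulated steps.

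In the procedure Run$(i)$, the *fuel* is the number of consecutive tokens at the top of $S_i$. The *count* is the corresponding number for $S_{1-i}$. The procedure is as follows.

1. Push separators on $S_{1-i}$ and on the counter stacks. Begin a new simulation of $\mathcal T$.
2. While the fuel is positive: call Run$(1-i)$, move a token from $S_i$ to $S_{1-i}$, and simulate and log one step.
3. While the count is positive: move a token back, undo one logged step, and call Run$(1-i)$.
4. Remove the separators, restore the caller's state, and return.

The machine stops if a simulation halts, if it reads an unexpected symbol, or if a caller has zero fuel when it resumes.

A call started with finite fuel makes only calls with smaller fuel. By induction, it either stops the machine or returns with the stacks restored.

Suppose that $\mathcal T$ halts in $T\ge1$ steps. A call started with fuel at least $T$, possibly infinite, then stops the machine. We claim that the machine stops from *every* configuration. Otherwise, take an infinite run. Every call started during it has fuel below $T$ and returns. Consider a call already in progress at the start. Each pass of either loop starts a call whose fuel is the current count. The count rises in the first loop and falls in the second, so both loops end. Control therefore returns to older calls infinitely often.

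Within a call, fuel plus count is constant. On return, this sum becomes the caller's count, and the caller has positive fuel. The sum thus increases at each such return, unless it is already infinite. Eventually a caller resumes with count above $T$, and its next call has fuel at least $T$. This is a contradiction.

If $\mathcal T$ does not halt, start Run$(0)$ with $\star$ on top of $S_0$. This run is infinite and never pops an initial symbol. Its $k$th outer pass uses at most a constant times $k^2$ new symbols. A call with fuel $k\ge1$ makes two calls with fuel $k-1$, so it takes at least $2^k$ steps. After $n$ steps, each stack therefore holds $O(\log^2(n+2))$ new symbols.

**The map.** We work on a unit cube and finally rescale it to $[1/2,1]^J$. We extend the map to $\mathbb R^J$ by clipping its argument.

Number the symbols $1,\dots,E$, put $B=2E+2$, and encode a word $s_1s_2\dots$ by $\sum_k2s_kB^{-k}$. Words beginning with $s$ lie in $I_s=[2s/B,(2s+1)/B]$, at distance at least $B^{-2}$ from its ends. These intervals are disjoint. Pushing $s$ is the bijection $w\mapsto(w+2s)/B$ from $[0,1]$ onto $I_s$, and popping is its inverse. Control states are encoded by midpoints of disjoint intervals in another coordinate.

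Each non-stopping combination of state and top symbols determines a box, whose alarm coordinate we restrict to $[0,1/4]$. On this box, the non-alarm coordinates of $f$ perform the step, with a constant value for the new control state. The alarm output is $1$ outside the boxes. It is $0$ on slightly smaller boxes that contain a fixed relative neighborhood of every non-stopping encoded configuration with alarm $0$. PL interpolation completes the definition and gives (a).

An orbit whose alarm never equals $1$ stays in the boxes. Each pop inverts its matching push. The symbols seen initially and after unmatched pops therefore define stack words from which the machine runs forever. This proves (b).

For (c), let $\xi^*$ encode the start of the infinite run above. As long as a perturbed sequence follows the same boxes, its errors in the state and alarm coordinates do not propagate. A stack error is divided by $B$ at each push and multiplied by $B$ at each pop. An error introduced at step $n$ is thus never amplified by more than $B^{O(\log^2(n+2))}$. Since $\sum_ne^{-cn}B^{O(\log^2(n+2))}<\infty$, induction shows that a small enough $\nu$ keeps the sequence in the smaller boxes. ∎

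### Proof of Lemma 2

A solution exists by Brouwer's theorem, and every solution has $h\ge[z]$. Call a layer *open* if $W=0$ on it, so that its readings are $[z]$. Every solution obeys three rules.

- **(R1)** If $y_{\ell+1}\ge\delta/4$, layer $\ell$ is open.
- **(R2)** If layer $\ell$ is open and $y_\ell\le\delta$, layer $\ell+1$ is open.
- **(R3)** If all clocks are at most $\delta$, all layers are open.

The first two are immediate. For the third, suppose $h_{\ell,0}>\delta$. Then $W_{\ell,0}>0$, which requires $h_{\ell-1,0}>\delta$ and $h_{\ell+1,0}<\delta/4$. The same argument at $\ell-1$ gives $h_{\ell+1,0}>\delta$, a contradiction. So all clock readings are at most $\delta$, and $W=0$.

If (R3) does not apply, (R1) identifies an open layer $\ell$. Then layer $\ell+1$ is open if $y_\ell\le\delta$, and layer $\ell-1$ is open otherwise. These two layers determine $W$, and hence $h$, on the third. So the solution is unique. It is bounded and its graph is a finite union of closed rational polyhedra, so it is PL. ∎

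### Proof of Lemma 3

Put $\beta=1+\epsilon$. A cell of an open layer falls at a speed in $[1,1.1]$ while $z_a\ge1$, and satisfies $z_a'=-\beta z_a$ below $1$. No cell falls faster than $1.1$. A cell with $W_a=10$ rises at speed at least $8$ until it reaches $D$.

End the stage when $y_{\ell+1}$ first equals $1/2$. By (R1), layer $\ell$ is open throughout. Its cells decay as $e^{-\beta\tau}$ and keep their ratios $\xi$. Let $\tau_1<7$ be the time at which $y_\ell=\delta$. Until then layer $\ell-1$ is open, so $h_{\ell-1,0}\le\delta/8$. With $f_0=1$, it follows that

$$W_{\ell+1,j}(\tau)=10\big[f_j(\xi)\,y_\ell(0)e^{-\beta\tau}/\delta-1\big].\tag{5}$$

This also holds after $\tau_1$, when both sides vanish by (R2).

The value in (5) is $10$ while $y_\ell\ge4\delta$, which lasts more than four time units. So every cell of layer $\ell+1$ is at $D$ before its input starts to fall. The input of cell $j$ is that of the clock, advanced by $\beta^{-1}\log(1/f_j(\xi))$. These cells obey the same scalar equation, so their subsequent trajectories differ by the same shift. Once $y_{\ell+1}\le1$, the decay is exponential, and therefore

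$$z_{\ell+1,j}=f_j(\xi)\,y_{\ell+1}.\tag{6}$$

The clock's input falls from $10$ to $0$ in time at most $\log2$. Hence $y_{\ell+1}(\tau_1)\ge D-1$, and the stage ends between $(D-2)/1.1$ and $D$ time units after $\tau_1$.

From time $\tau_1+\log8$ on, we have $y_\ell\le\delta/8$ and $y_{\ell+1}\ge1/2$. So $W=10$ on layer $\ell+2$. This layer reaches $D$ within a further $(D+1)/8$ time units, well before $y_{\ell+1}$ reaches $1$. At the end, layer $\ell$ lies in $[0,e^{-D/2}]$, layer $\ell+1$ satisfies (6), and layer $\ell+2$ is at $D$. This state is firmly ready and stores $f(\xi)$.

For (a), first suppose $y_{\ell+1}\ge1$. Then $G_{\ell+1},G_{\ell+2}\le-1/4$, and $G_\ell\le-0.075y_\ell\le-e^{-3D}$. Later, $h_{\ell+2,0}=1$, so $G_\ell,G_{\ell+2}\le-1/4$. Then (6) gives $G_{\ell+1}\le-0.075/2$.

For (b), the clock $y_\ell$ spends more than $0.69$ time units in $[1/8,1/4]$. During that time $G_\ell\ge0.075/8$. ∎

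### Proof of Lemma 4

If all clocks exceed $\delta$, all layers are open, and one clock reaches $\delta$ within time $D+7$. If all clocks are ever at most $\delta$, they remain so by (R3). Then $G\ge1/4$ from that time on, and we are done.

Otherwise $y_\ell\le\delta<y_{\ell+1}$ for some $\ell$. By (R1) and (R2), these two layers stay open until $y_{\ell+1}=\delta$. Call this period a *round*. It lasts at most $D+7$. At its end, either all clocks are at most $\delta$ or a round with index $\ell+1$ begins.

Consider a round other than the first, with length $\Delta$. It begins with $y_\ell=\delta$ and $y_{\ell-1}\le\delta$. Suppose that it also begins with $y_{\ell+1}\le1/2$. For the next unit of time $y_\ell\ge\delta/e$, so (R1) and two applications of (R2) keep all layers open. Hence $G\ge1/4$ during that unit, and we are done.

In the remaining case $\Delta\ge\log512>6$. Between times $\log8$ and $\Delta-\log4$ of the round, $W=10$ on layer $\ell+2$. Its cells start from at least $-1$ and rise at speed $9$ until they reach $D$. Afterwards they fall at speed at most $1$. The next round therefore lasts at least

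$$\min\{D-2,\ 9\Delta-34\}\ge\min\{D-2,\ 2\Delta\}.$$

Within $\log_2D$ further rounds we are done or reach a round with $\Delta\ge D-2$. When $y_{\ell+1}=1/2$ in that round, the state satisfies Definition 2 at $\ell+1$, except possibly for the ratios.

Now repeat the proof of Lemma 3 from this state. The term $f_j(\xi)y$ in (5), where $y$ is the decaying clock, is replaced by $F_j\in[y/2,y]$. The scalar equation is monotone in its input, so the final ratios lie in $[1/2,1]$. The layer of $y$ is open throughout, so its cells end above $-1/2$. The final state is thus firmly ready. The total time is at most $2D(\log_2D+4)\le D^2$. ∎

### Proof of Lemma 5

A gate without inputs outputs $1$. One or two levels of gates compute complements $1-o$, minima, amplifications $[Lo]$ with rational $L\ge1$, and nonnegative combinations whose coefficients sum to at most $1$. Complements and minima give maxima. We also obtain $(2o-1)^+=1-[2(1-o)]$.

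For large $L$, any rational affine function can be written as $L(2w-1)$, where $w$ is such a combination of the variables, their complements and $1$. Its clipped value $[L(2w-1)^+]$ can therefore be computed. A PL function on a cube is a maximum of minima of its affine pieces [17], and clipping commutes with both operations. ∎

### Proof of Lemma 6

Let $\kappa$ be the largest $\kappa_k$ among nonempty pool classes, or $0$ if there are none. At server 2, the only possible bottleneck of a cell is the constraint that it shares with its sensor. By (B),

$$\kappa_a>\kappa\ \Longrightarrow\ x_{a,2}=\eta.\tag{7}$$

Suppose $p>0$. Since $x_k\ge Q_k/\kappa$, we have $p/\kappa\le\bar x\le1+\eta$. Take a pool class attaining $\kappa$, and consider its bottleneck at server 1.

*Case 1: no cell uses it.* It is either the common constraint in (3), or a messenger constraint that this class fills alone. In both cases, the common constraint is filled by classes with $\kappa_k=\kappa$. Hence

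$$x_k=\max\{Q_k/\kappa,\ x_{k,2}\}\quad\forall k,\qquad p/\kappa\ge C/N\ge1-\eta.\tag{8}$$

*Case 2: a cell $a$ uses it.* Then $\kappa_a\eta/4\ge\kappa C$. By (7), $u\ge\eta\kappa_a\ge4C\kappa>p$.

For (a), by (7) we may assume $\kappa_a\le\kappa$. Then $x_a\ge0.99u/\kappa$, which exceeds $0.3\eta$ in both cases. For (b), Case 1 applies, and (8) gives the claim.

For (c), Case 1 applies again, and $Q_k/\kappa\ge(1-\eta)/2>\eta$. So every pool class has $\kappa_k=\kappa$ and $x_k=v_k\bar x$. The priorities of pool classes at server 2 are therefore ordered by size.

Suppose that the bottleneck of a pool class $k$ at server 2 belongs to a gate that has $k$ as an input. This gate has lower priority, so its output is zero. Saturation and $\sum_lb_l\le1$ then force $o_k=1$. Thus each pool class has output $1$ or saturates one of its own constraints, and so operates correctly. Consequently $g=[G(\hat h)]$ and

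$$\bar x=(C+Y+N\theta g)/N=1+\theta g.$$

Let $a$ be a nonempty cell. Its constraint in (3) is tight by (B), and $x_{m(a),1}=v_{m(a)}\bar x-\sigma W_a(\hat h)/10$. Hence

$$x_{a,1}=\alpha\big(D-1+W_a(\hat h)\big)+O(\mu+\theta g),\qquad Q_a/\kappa=\alpha(D-z_a)+O(\theta g).\tag{9}$$

We have $\kappa_a\le\kappa$, since otherwise (7) would give $\kappa_a\le u/\eta\le p/2<\kappa$. If $x_{a,2}>0$, the sensor has output below $1$. Its bottleneck is then the constraint shared with $a$, so $\kappa_a\ge\kappa$. It follows that

$$x_a=\max\{Q_a/\kappa,\ x_{a,1}\},\qquad x_{a,2}=(Q_a/\kappa-x_{a,1})^+.\tag{10}$$

By (9) and (10), $\hat h_a=[z_a+e_a+W_a(\hat h)]$ with $|e_a|=O(\mu+\theta g)$. For an empty cell this holds with $e_a=0$, as both sides equal $1$. Lemma 2 gives $\hat h=h(z+e)$. The formula for $x_a$ follows from (9), (10) and Lipschitz continuity. ∎

### Proof of Theorem 2

**The load.** At server 2, give each cell $\eta$, give the balancing and bonus gates their full sizes, and give the other classes nothing. Server 1 can then raise every pool class to $1+\theta$, because $N(1+\theta)-Y-N\theta=C$. Each class receives more than its arrival rate, so $\rho<1$.

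**The choice of $\theta$.** Call an absolutely continuous path a *$\nu$-solution* if

$$\tilde z'=V(\tilde z)-\epsilon\tilde z+e-r,\qquad|e|\le\nu,\qquad r\ge0,\qquad\tilde z\le D+\nu,$$

and $r_a=0$ whenever $\tilde z_a<D-\nu$. Such a path is within $\nu$ of the reflection at $D$ of $\tilde z+\int r$. Reflection is 2-Lipschitz in the supremum norm. By Gronwall's inequality, for time $D^2$ the path stays within $O(\nu)$ of the exact solution with the same starting point in $Z$.

Since $\epsilon D\le\theta$, an $O(\theta)$-solution in $Z$ is also an $O(\theta)$-solution for $\epsilon=0$. We compare the $O(\theta)$-solutions arising below with exact solutions, over intervals of length at most $D^2$. Choose $\theta\le1/(4D)$ so small that the bonus gate is smaller than its input and the following hold.

1. When the exact solution is firmly ready, the approximate one is ready, and the stored vectors differ by at most $0.01$.
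2. The integral of $g$ is within $1/400$ of the integral of $[G]$ along the exact solution.
3. We have $g=0$ whenever the exact solution has $G\le-e^{-3D}$.

For 2 and 3 we use the formula for $g$ in Lemma 6(c). All the constants depend computably on $D$, $\alpha$ and the Lipschitz constants of rational PL maps. So $\theta$ can be computed without knowing whether $\mathcal T$ halts.

**If $\mathcal T$ halts, fluid paths approach zero.** Put

$$\bar Q(t)=Q(0)+\int_0^t\big(\lambda-x(Q(s))\big)\,ds.$$

The difference $Q-\bar Q$ is a martingale with variance $O(t)$. A *fluid path* $q$ is a locally uniform limit of $Q(\|Q(0)\|t)/\|Q(0)\|$, along sample paths for which $\|Q(0)\|\to\infty$ and the scaled martingale tends to zero. It is Lipschitz. At almost every time, $\lambda-\dot q$ is a limit of convex combinations of rate vectors used at nearby scaled states. The bounds of Lemma 6 therefore pass to $q$ in the interior of their regions. In particular, the averaged $g$ lies between the extremes of $[G\circ h]$ on a ball of radius $O(\mu+\theta)$ about $z$. We keep the notation $p,u,v,\mu,z$ for $q$, and show that $\inf_t\|q(t)\|=0$.

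While $u>\eta p/3$, Lemma 6(a) gives $\dot u\le-0.04\eta$. Also $\dot p\ge-\eta$. So $u-\eta p/3$ decreases at rate at least $0.03\eta$ while it is positive, and from some time on $u\le\eta p/3$. If $p$ vanishes after that time, we are done. Otherwise use the time $\tau$, which tends to infinity because $p$ grows at most linearly. It suffices to show that $\liminf p=0$.

Lemma 6(b) gives

$$v_k'=(1+\epsilon)(1-v_k)+v_k\bar x-x_k\ge(1+\epsilon)(1-v_k)-\eta.$$

So eventually all $v_k>3/4$, and (4) holds with reflection. In particular $\mu\to0$. Since $V_a\ge-z_a$, eventually $z$ remains in $Z$, with $\mu\le\theta$. From then on $z$ is an $O(\theta)$-solution.

Call an interval *draining* if its length is at most $D^2$ and $\int g\ge1/400$ on it. By (4), such an interval reduces $\log p$ by at least

$$\theta/400-\epsilon D^2=\theta/800.$$

If $z$ is never ready, Lemma 4 and properties 1 and 2 give infinitely many consecutive draining intervals.

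If $z$ becomes ready, Lemma 3 and property 1 divide its future into stages. Their stored vectors satisfy $|\xi^{n+1}-f(\xi^n)|\le0.01$. If some $\xi_1^n\ge3/4$, then all later alarm coordinates are at least $0.99$ by Lemma 1(a). All later stages are then draining by Lemma 3(b) and property 2.

The remaining possibility is that $\xi_1^n<3/4$ for all $n$. Then $f_1(\xi^n)\le0.8$, so $g=0$ by Lemma 3(a) and property 3. The error in (4) is now $O(\mu)$, and hence $|\xi^{n+1}-f(\xi^n)|\to0$. Any limit point of $(\xi^n)$ lies in $[1/2,1]^J$ and has an exact orbit with $\xi_1\le3/4$ throughout. This contradicts Lemma 1(b).

**Positive recurrence.** There are $T_0$ and $\nu_0>0$ such that, for large $\|Q(0)\|$, the following holds. If $|Q-\bar Q|\le\nu_0\|Q(0)\|$ up to time $T_0\|Q(0)\|$, then $\|Q\|$ halves by that time. Indeed, if there were no such constants, the Arzelà–Ascoli theorem would give a fluid path with norm at least $1/2$ forever.

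Let $S$ be the smaller of the halving time and $T_0\|Q(0)\|$. By Doob's inequality, the probability that the martingale bound fails tends to zero as $\|Q(0)\|\to\infty$. Bounding $\|Q(S)\|$ by the initial jobs plus the arrivals, Cauchy–Schwarz gives $\mathbb E\|Q(S)\|\le\frac34\|Q(0)\|$ outside a finite set. By iteration, the expected time to reach that set is at most $4T_0\|Q(0)\|$. The chain is positive recurrent.

**If $\mathcal T$ does not halt, the chain is transient.** Start with $p_0$ jobs in every pool class, where $p_0$ is large. Choose the cell queues by rounding a firmly ready state that stores $\xi^*$.

We define stages inductively. Suppose that stage $n$ starts in a ready state with pool mean $p_n\ge p_0$, imbalance $\mu_n=O(p_n^{-1/3})$, and stored vector $\xi^n$ satisfying $\xi^n_1\le0.8$ and $f_1(\xi^n)=1/2$. Restart $\bar Q$ there. Define $\bar p,\bar v,\bar z$ from $\bar Q$, and put $d\tau=dt/\bar p$. End the stage when $\tau$ reaches the length of the exact stage in Lemma 3. This is a stopping time.

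By Doob's inequality, except with conditional probability $O(p_n^{-1/3})$,

$$|Q-\bar Q|\le p_n^{2/3}\quad\text{for real time }4Dp_n.\tag{11}$$

Assume (11). As long as $Q$ is balanced during the stage, $(\log\bar p)'=\epsilon-\theta g$. So $\bar p\in[p_n/2,2p_n]$, and the elapsed real time is at most $4Dp_n$. Lemma 6(c) also gives

$$\bar v_k'=(1+\epsilon)(1-\bar v_k)+O(p_n^{-1/3}),$$

and shows that $\bar z$ is an $O(\theta+p_n^{-1/3})$-solution. These estimates keep $v$ near $1$ and $z$ near $Z$, where $Q_a/p<\eta/3$. So $Q$ remains balanced throughout the stage.

For large $p_0$, Lemma 3(a) and property 3 now give $g=0$. Thus $\bar z$ is in fact an $O(p_n^{-1/3})$-solution. The stage ends in a ready state with

$$e^{\epsilon D/4}p_n\le p_{n+1}\le2p_n,\qquad\mu_{n+1}\le\frac{\mu_n}4+L\,p_n^{-1/3},\qquad|\xi^{n+1}-f(\xi^n)|=O(p_n^{-1/3}),$$

where $L$ is a fixed constant. The first two inequalities preserve the bound $\mu_n\le2Lp_n^{-1/3}$, so all constants are uniform in $n$. The errors in the stored vectors are $O(p_0^{-1/3}e^{-cn})$ with $c=\epsilon D/12$. For large $p_0$, Lemma 1(c) gives $f_1(\xi^{n+1})=1/2$, and also $\xi_1^{n+1}\le0.8$. The induction continues.

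The failure probabilities of (11) have a geometrically convergent sum, which is below $1/2$ for large $p_0$. With probability at least $1/2$, the chain therefore completes infinitely many stages, with $p_n\to\infty$, and never empties. Since it is irreducible, it is transient. ∎
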